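# How Much Advertising Does Gossip Need in Static Smartphone Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mobile telephone model, a phone connects to only a constant number of neighbors at a time, but it can broadcast a short advertisement to all of them. We ask how many rounds of advertising gossip needs on a static $n$-node network, when advertisements and the control data of each connection have $\mathrm{polylog}\,n$ bits.

We prove that without advertising, every algorithm needs $\tilde\Omega(\sqrt n)$ rounds to spread one token on some graph of constant vertex expansion. This is tight up to logarithmic factors. For connections of bounded bandwidth, it answers a question of Ghaffari and Newport. More generally, any constant number of advertising rounds still forces polynomial time, and polylogarithmic time requires $\Omega(\log\log n)$ of them.

Conversely, suppose nodes know their neighbors, $n$, and a lower bound $\alpha$ on the expansion. Then $O((\log n/\log\log n)^2)$ advertising rounds suffice to spread $k$ tokens in $\tilde O(k/\alpha)$ rounds. Both bounds on advertising carry over to the asynchronous model, the upper bound provided that connection attempts need not wait for new advertisements.

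## I. Introduction

Smartphone peer-to-peer libraries offer two ways to communicate. Connections move data between two devices, and advertisements help devices decide whom to connect to. The efficient gossip strategies known for this setting consult advertisements over and over. We show that some repeated use is unavoidable, and that the amount needed does not grow with the number of tokens or with the inverse of the expansion. We first recall the models and the known bounds.

**The Mobile Telephone Model (MTM).** In each round of the MTM [12], a node may advertise to its neighbors and then propose one connection. It accepts at most one incoming proposal. This restriction, also studied in [7], distinguishes the MTM from the classical telephone model. There, PUSH-PULL spreads a rumor in $O(\log^2 n/\alpha)$ rounds on graphs of vertex expansion $\alpha$, with no advertisements [13].

**The Asynchronous Mobile Telephone Model (aMTM).** The aMTM [16] replaces rounds by adversarial delays. An advertisement arrives within time $\delta_{update}$. We write $\delta_c$ for the maximum time of one connection attempt, including its data transfer. The two delays describe different mechanisms and need not be comparable.

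**Existing Results.** Newport, Weaver and Zheng [17] spread $k$ tokens in $O((k/\alpha)\log n\log^2\Delta)$ rounds, where $\Delta$ is the maximum degree. They also show that $\Omega(k/\alpha)$ rounds can be necessary. Their asynchronous bound multiplies the round bound by $\delta_{update}+\delta_c$, so it pays the advertisement delay $\tilde O(k/\alpha)$ times. Dinitz et al. [9] route along a low-degree spanning tree, built in $\tilde O(D+\sqrt n)$ rounds of local broadcast on networks of diameter $D$.

Much less is known without advertisements. Ghaffari and Newport [12] showed that PUSH-PULL can then take $\Omega(\sqrt n)$ rounds on graphs of constant expansion. They asked whether any other algorithm approaches the offline bound of $O(\log n/\alpha)$. Newport [15] gave an upper bound of $O((k/\alpha)\Delta^2\log^2 n)$.

A general lower bound must deal with the fact that nodes know their neighbors' identifiers. They can therefore locate useful edges by computation, without trying them. Graph sketches exploit exactly this in recent small-message algorithms for the classical model [11].

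**New Result #1: Advertising Is Necessary.** Let advertisements and the control data of a connection have at most $B\ge\log n$ bits. With $r$ advertising rounds, spreading one token on graphs of constant expansion takes

$$\Omega\!\left(3^{-r}\,n^{2/(5^{r+1}-1)}/B\right)$$

rounds in the worst case (Theorem III.6). This holds with shared randomness and known neighbor identifiers, drawn from $[n^2]$. For $r=0$ the bound is $\Omega(\sqrt n/B)$, and we give an $O(\sqrt n\log n/\alpha)$-round algorithm (Theorem III.10). On expanders, advertisements thus reduce the time from $\tilde\Theta(\sqrt n)$ to polylogarithmic.

This answers the question of [12] negatively for the bounded connections used in the gossip literature [15, 17]. The original model of [12] lets a connection carry unlimited data. We observe that $O((\log n/\alpha)^2)$ rounds then suffice without advertisements, so our lower bound does need a bandwidth limit.

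The first level of our construction resembles the graph of [12]. Its recursion follows the matching lower bounds of Alon et al. [1] and Assadi et al. [2, 3]. The closest of these, [3], shows that $r$-round blackboard protocols for approximate matching need $\Omega(n^{1/20^{r+1}})$ bits per player. Those results count every round of interaction. We must also allow polynomially many adaptive connection rounds between advertisements. We handle these by combining a set disjointness argument [5] with a direct product argument [18, 10].

**New Result #2: A Little Advertising Suffices.** Suppose nodes know their neighbors, $n$ and $\alpha$. For every integer $1\le\rho\le\log n$, gossip can be solved in $\tilde O(n^{6/\rho}k/\alpha)$ rounds with $O(\rho^2)$ advertising rounds (Theorem III.1). For one token on an expander, a constant number of advertising rounds therefore makes the exponent of $n$ arbitrarily small, but never zero.

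The algorithm builds Baswana–Sen spanners [6] under a range of degree caps. Capacitated matchings were used earlier for low-degree spanning trees [8].

**New Result #3: Asynchronous Gossip.** Assume the same initial knowledge, and that connection attempts need not wait for new advertisements. Then gossip can be solved in time

$$O\big((\log n/\log\log n)^2\big)\,\delta_{update}+\tilde O(k/\alpha)\,\delta_c$$

against an adaptive scheduler (Theorem IV.1). With polylogarithmic $B$, the first coefficient cannot be $o(\log\log n)$ (Theorem IV.3). We do not close this gap. The logarithmic factors on $\delta_c$ are also larger than those in [17].

## II. Preliminaries

**Notation.** Logarithms are base 2, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $n$. An event holds with high probability (w.h.p.) if it fails with probability polynomially small in $n$. The letter $c$ denotes sufficiently large constants.

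**Graphs and Vertex Expansion.** The network is a fixed connected graph $G=(V,E)$. Let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. The graph has expansion at least $\alpha$ if $|\partial S|\ge\alpha|S|$ whenever $|S|\le n/2$. We may assume $1/n\le\alpha\le1$.

**Lemma II.1.** *Disjoint sets $X,Y\subseteq V$ are joined by at least $(\alpha/2)\min(|X|,|Y|)$ vertex-disjoint paths whose interiors avoid $X\cup Y$.*

*Proof.* Let $s=\min(|X|,|Y|)$, and let $C$ be a set of fewer than $s$ nodes meeting every $X$–$Y$ path. In $G-C$, the sets reachable from $X\setminus C$ and from $Y\setminus C$ are disjoint. One of them has size between $s-|C|$ and $n/2$, and its boundary lies in $C$. Hence $|C|\ge\alpha(s-|C|)$, so $|C|\ge\alpha s/2$. Apply Menger's theorem. ∎

**Useful Probability Results.** The lower bound uses two lemmas, proved in Appendix A. The first says that a short conversation does not reveal a few elements hidden among decoys, even to someone who knows every possible decoy.

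**Lemma II.2.** *Let $|U|\ge3d$ and $s\le d/2$. Choose uniformly a $2d$-set $H\subseteq U$ and an $s$-set $Y\subseteq U\setminus H$. Bob receives $H$. Alice receives either*

- *a uniform $d$-subset of $H$, or*
- *the union of $Y$ and a uniform $(d-s)$-subset of $H$.*

*For any private-coin protocol with a $Q$-bit transcript $\Pi$, the two laws of $(H,Y,\Pi)$ have total variation distance at most $12s\sqrt{Q/d}$.*

The second concerns *boxes*. A box has a hidden random state and answers a bounded number of commands from a controller. At the end it pays an amount in $[0,1]$. Its answers and its payment depend only on its state and the commands it has received. Its *value* is the largest expected payment a controller can obtain.

**Lemma II.3.** *Let $N$ boxes have independent states and values $v_1,\dots,v_N$. A controller receives $\ell$ bits of advice, depending arbitrarily on all the states, and then interacts with the boxes in any adaptive order. Its expected total payment is at most $\ell+2\sum_jv_j$.*

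## III. Synchronous Gossip

### A. The Mobile Telephone Model

Nodes have distinct $O(\log n)$-bit identifiers. Each knows $n$ and its neighbors' identifiers. A round has three parts.

1. Each node may advertise up to $B$ bits to all its neighbors.
2. Each node may send a proposal to one neighbor, which we also describe as *calling* it. A node that receives proposals accepts one, chosen by an adversary.
3. Each connected pair exchanges $O(1)$ tokens and up to $B$ control bits, interactively.

A round is an *advertising round* if at least one node advertises in it. Our algorithms use $B=O(\log n)$. Our lower bound holds even if a receiver sees all its proposals and chooses which one, if any, to accept.

### B. The Gossip Problem

Initially $k\ge1$ tokens are placed arbitrarily, and every node must receive all of them. As in [17], tokens are comparable black boxes that move only over connections, and $k$ is unknown.

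### C. The Backbone Gossip Algorithm

The algorithm uses advertisements to build a short connection schedule, and then replays that schedule once per token.

Fix an integer $1\le\rho\le\log n$. Let $\lambda$ be the least power of two that is at least $n^{1/\rho}$. Set $L=c\lambda\log n$ and $M=c'\lambda\log^3n$, with $c'$ large relative to $c$. Let $K^*$ be the least power of $\lambda$ that is at least $2\lambda(2M+3)/\alpha$. The *scales* are $\lambda,\lambda^2,\dots,K^*$. There are $O(\rho)$ of them, and $K^*=\tilde O(\lambda^3/\alpha)$.

**Links and pulses.** A *link* is an edge with one end designated the *client* and the other the *server*. In a *link set of scale $K$*, each node is the client of at most $L$ links and the server of at most $\hat K=c\lambda K\log n$.

A *pulse* exchanges one message in each direction over every link of the set. The messages are fixed when the pulse begins. It takes $L$ blocks of $\hat K$ rounds: in block $j$, each client calls its $j$th server until accepted. This works because a server with pending calls accepts one in every round.

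**The subroutine Assign.** The inputs are a scale $K$, a quota $\ell\le L$, and for each client a set of eligible neighbors divided into groups. Within one call of the subroutine, a server is *full* once it has at least $K$ links. A pair of a client $v$ and an eligible neighbor $u$ is *open* if $u$ is not full, $v$ has fewer than $\ell$ links, and $v$ has no link into $u$'s group.

For $j=0,\dots,\rho$:

1. Each client marks each of its open pairs independently with probability $p_j=\lambda^{j-\rho}$.
2. It turns a maximal set of marked pairs into links, subject to its quota and to one link per group.
3. It notifies its new servers by calling them as in a pulse.
4. Each node advertises whether it is full.

Each advertisement is one bit, so $O(\log n)$ calls of Assign can share their advertising rounds.

**Backbones.** For each scale $K$ we run $\rho+1$ phases. Initially every node is active and forms its own cluster. A cluster survives each of the first $\rho$ phases independently with probability $1/\lambda$, and none survives the last. Its center draws this lifetime in advance and includes it in the cluster's name. A phase proceeds as follows.

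1. Active nodes advertise their cluster names.
2. They run Assign with scale $K$ and quota $L$. The eligible neighbors are the active ones, grouped by cluster. This step ignores lifetimes.
3. A node whose cluster dies joins a surviving cluster to which it has just made a link. If there is none, it retires.

The *backbone* $F_K$ consists of these $\rho+1$ link sets. A *sweep at scale $K$* pulses each of them in turn, and does so $2\rho+1$ times.

**Floods.** Let $\mathrm{Flood}(1)$ be empty. Let $\mathrm{Flood}(2^j)$ consist of $\mathrm{Flood}(2^{j-1})$, a sweep at the least scale that is at least $2^j$, and $\mathrm{Flood}(2^{j-1})$ again. A similar recursive sequence appears in [14]. A *flood* means $\mathrm{Flood}(K^*)$. It contains a sweep at every scale.

**Trials.** After building the backbones, we run $c\log n$ independent trials that share advertising rounds. In each trial, every node starts out *informed* with probability $1/n$. This status is a control bit, and floods pass it along links.

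In a *match*, nodes advertise their status and run Assign with scale $K^*$ and quota 1. The clients are the uninformed nodes, and their informed neighbors are eligible. A client that obtains a link becomes informed.

A trial has $2\rho$ *stages*, each consisting of a flood, a match, a flood, a match and a flood.

**Moving the tokens.** Let $\sigma$ list the pulses of all trials, with each match represented by one pulse on its link set. A *pass* executes $\sigma$ backward and then forward. In each pulse, a node sends the smallest unfinished token it knows. At the end of the pass, it declares its smallest unfinished token finished. Passes repeat until no unfinished token remains.

### D. Analysis

**Theorem III.1.** *Suppose nodes know a lower bound $\alpha$ on the expansion. For every integer $1\le\rho\le\log n$, backbone gossip uses $O(\rho^2)$ advertising rounds and w.h.p. solves gossip in $\tilde O(n^{6/\rho}k/\alpha)$ rounds.*

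We first check that Assign respects the load bound on which pulses rely.

**Lemma III.2.** *W.h.p., Assign gives each server at most $\hat K$ links and ends with no open pair.*

*Proof.* We analyze the process with all notifications delivered. It agrees with the real one as long as the load bound holds. Since $p_\rho=1$, maximality leaves no open pair at the end.

Fix a server $u$ and a step $j<\rho$. Condition on the past and on all marks of this step that involve other servers. Let $C$ be the set of clients $v$ such that:

- $(v,u)$ is open at the start of the step;
- $v$ marked no other member of $u$'s group; and
- the number of $v$'s existing links plus the number of other groups it marked is less than $\ell$.

By maximality, only members of $C$ can still form an open pair with $u$ after the step. Also, every member of $C$ that marks $u$ links to it.

If $p_j|C|\ge c(K+\log n)$, a Chernoff bound shows that $u$ becomes full w.h.p. Otherwise $u$ receives $O(\lambda(K+\log n))$ marks in step $j+1$, w.h.p. In step 0 it receives at most one mark in expectation. So w.h.p. no step adds more than $O(\lambda(K+\log n))$ links at $u$. No step adds any once $u$ has $K$. ∎

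Call a node *$K$-heavy* if it became full in some phase of $F_K$. Let $\kappa(u)$ be the largest scale at which $u$ is heavy, or 1 if there is none.

**Lemma III.3.** *W.h.p., for every scale $K$ and every edge $\{u,v\}$ with $\kappa(u),\kappa(v)<K$, the distance from $u$ to $v$ in $F_K$ is at most $2\rho+1$.*

*Proof.* W.h.p., every node has fewer than $L$ links in the phase in which it retires. In the first $\rho$ phases this holds because $L$ distinct clusters all die with probability $(1-1/\lambda)^L$. In the last phase the number of clusters is binomial with mean at most 1, so w.h.p. it is less than $L$.

By induction, each member of a cluster in phase $i$ is within distance $i-1$ of its center in $F_K$. Suppose $v$ retires in phase $i$, no later than $u$. Then $u$ is eligible for $v$ and never full. Since the pair does not stay open, $v$ has a link into $u$'s cluster. The distance is at most $1+2(i-1)$. ∎

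Assume from now on that the conclusions of both lemmas hold. Give the edge $\{u,v\}$ the weight $\max(\kappa(u),\kappa(v))$.

**Lemma III.4.** *$\mathrm{Flood}(2^j)$ carries the informed status along every path of $G$ with total edge weight less than $2^j$.*

*Proof.* We use induction on $j$. For $j=0$ the path has no edges. If the total weight is less than $2^{j-1}$, the first recursive call suffices. Otherwise, take the first edge at which the running total reaches $2^{j-1}$. The parts before and after it each weigh less than $2^{j-1}$, so the two recursive calls handle them. The middle sweep crosses the edge itself, by Lemma III.3. ∎

The next lemma is the reason that the number of advertising rounds does not depend on $\alpha$. However long a path is, it needs a match only at its two ends.

**Lemma III.5.** *Let $S_0$ be the informed set before a stage, and let $S_1,\dots,S_5$ be the informed sets after its five parts. Then $W=S_5\setminus S_0$ satisfies*

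$$|W|\ge\lambda\min(|S_0|,|V\setminus S_5|).$$

*Proof.* Let $I=S_4\setminus S_1$. A node $u\in I$ with $\kappa(u)>1$ has at least $\kappa(u)$ distinct clients in $F_{\kappa(u)}$. None lies in $S_0$, or the first flood would have informed $u$. All lie in $S_5$, because of the last flood. So all lie in $W$.

Over the whole algorithm, a node is the client of $O(\rho^2L+\rho\log n)\le M$ links. Therefore

$$\sum_{u\in I}\kappa(u)\le(M+1)|W|.$$

By Lemma II.1 there are $m\ge(\alpha/2)\min(|S_0|,|V\setminus S_5|)$ disjoint paths from $S_1$ to $V\setminus S_4$ with interiors in $I$. Let $x_0,x_1,\dots,x_{t+1}$ be one of them. We claim that one of the following holds:

1. $x_0$ is full in the first match;
2. $\kappa(x_1)+\dots+\kappa(x_t)\ge K^*/2$;
3. $x_t$ is full in the second match.

If (1) fails, the first match informs $x_1$, so $t\ge1$. If (2) also fails, the path from $x_1$ to $x_t$ weighs less than $K^*$, and the middle flood informs $x_t$. The second match does not inform $x_{t+1}$, so (3) holds.

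Each full node informs at least $K^*$ members of $W$, and each member of $W$ is informed by at most one server. So (1) or (3) holds for at most $|W|/K^*$ paths. Condition (2) holds for at most $2(M+1)|W|/K^*$ paths. Thus

$$m\le(2M+3)|W|/K^*\le\alpha|W|/(2\lambda).\qquad∎$$

*Proof (of Theorem III.1).* W.h.p. some trial starts with exactly one informed node $s$. By Lemma III.5, each stage informs everyone, multiplies the informed count by more than $\lambda$, or divides the uninformed count by more than $\lambda$. Since $\lambda^\rho\ge n$, the $2\rho$ stages inform everyone.

Hence $\sigma$ contains a time-respecting path from $s$ to every node. A pass then contains one from every node to every other node, through $s$. So each pass delivers the globally smallest unfinished token everywhere, and $k$ passes solve gossip.

A sweep at scale $K$ takes $\tilde O(\lambda^2K)$ rounds. For each $j$, a flood has $K^*/2^j$ sweeps of scale at most $\lambda2^j$. A flood therefore takes $\tilde O(\lambda^3K^*)=\tilde O(\lambda^6/\alpha)$ rounds. The same bound covers the whole construction and each pass.

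We build all backbones together. Each of the $\rho+1$ phases uses $O(\rho)$ advertising rounds for cluster names and $O(\rho)$ for Assign. Each stage uses $O(\rho)$ more, and passes use none. ∎

### E. Lower Bound for Gossip with Few Advertising Rounds

**Theorem III.6.** *There are constants $\alpha_0,\gamma>0$ with the following property. Let $r\ge0$ and $B\ge\log n$. Suppose that on every $n$-node graph with expansion at least $\alpha_0$ and identifiers in $[n^2]$, an algorithm has probability at least $1/2$ of spreading one token within $T$ rounds, at most $r$ of which are advertising rounds. Then*

$$TB\ge\gamma\,3^{-r}\,n^{2/(5^{r+1}-1)}.$$

*This holds even with shared randomness. In particular, $TB=\mathrm{polylog}\,n$ requires $r=\Omega(\log\log n)$.*

We hide the edges that the token must cross among edges to *hubs*. The hubs are too few to deliver the token themselves, and too many to be described to a node. One advertising round can expose them, so we use $r+1$ layers of hubs. The induction needs a model in which the rest of the network is replaced by a coordinator.

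**Definition III.7.** An *instance* consists of fixed disjoint label sets $A,\Lambda$ and a random bipartite graph with sides $A$ and $Z\subseteq\Lambda$. Some of its edges are *special*. In an *assisted protocol*, the nodes run for $T$ rounds of the MTM with public coins and a coordinator, as follows.

- The coordinator's only input is a $T$-bit hint, which is any function of the graph and the coins.
- It has a private line to each node of $A$. A line carries $cB$ bits per round, interleaved with the round's other steps in a fixed pattern.
- Each node computes an advertisement at the start of every round. The coordinator decides whether the round is an advertising round. Only then are advertisements delivered, and only then may the coordinator also announce a message of any length to all nodes.

The *score* is the fraction of special edges that ever carry a proposal.

A node's *record* lists its computed advertisements, its proposals, the proposals it accepts, the bits it sends, the bits on its line, and which rounds are advertising rounds. All labels will have $O(\log n)$ bits. We can therefore fix an integer $Q=O(TB)$, with $Q\ge2T$, such that every record fits in $Q$ bits. Let $\varepsilon=2^{-r-5}$.

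**The hard instances.** The instance $\mathcal D_0$ is a single special edge. Suppose $\mathcal D_i$ has $n_i$ nodes and label sets $A_i,\Lambda_i$, with $|\Lambda_i|\le n_i^2$. Put

$$d=(12n_i^2/\varepsilon)^2Q,\qquad N=9dQ/\varepsilon.$$

The instance $\mathcal D_{i+1}$ has $|A_{i+1}|=N|A_i|+2d$ and $|\Lambda_{i+1}|=(N+2)d$. It is sampled as follows.

1. Split $A_{i+1}$ uniformly into $2d$ hubs $H_A$ and $N$ blocks, each with a uniform bijection from $A_i$. Split $\Lambda_{i+1}$ uniformly into $2d$ hubs $H_Z$ and $N$ pools of size $d$. Call these choices $\theta$.
2. Independently for each $j\in[N]$, draw a *copy* $G_j\sim\mathcal D_i$ and a uniform injection $\varphi_j$ from $\Lambda_i$ into pool $j$. Relabel $G_j$ using block $j$ and $\varphi_j$. Unused pool labels are not nodes.
3. Join each node that has degree $s$ in its copy to a uniform set of $d-s$ hubs on the opposite side, independently. These hubs are its *decoys*.
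4. Add a perfect matching between $H_A$ and $H_Z$.

The special edges are those of the copies. We have $n_{i+1}=Nn_i+4d$, so $|\Lambda_{i+1}|\le n_{i+1}^2$. Every instance has a perfect matching.

For $i\ge1$, let $w_i$ be the best expected score on $\mathcal D_i$ with fewer than $i$ advertising rounds. Put $w_0=0$. To bound $w_{i+1}$, fix a protocol with at most $i$ advertising rounds. By averaging over its coins, we may take it to be deterministic.

Given $\theta$, we view copy $j$ as a box. Its state is $G_j$, $\varphi_j$ and its decoys, and it runs the fixed programs of its nodes. The controller knows $\theta$ and operates the copy's lines. It declares at most $i$ advertising rounds, in which it supplies the announcement and the hubs' advertisements.

The controller may also *touch* the copy, by playing a hub that proposes to one of the copy's nodes or accepts a proposal from one. All other proposals to hubs fail. The box answers only on the lines. It pays the copy's score if it was never touched, and 0 otherwise. Let $v_j(\theta)$ be its value.

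**Lemma III.8.** *For every $j$, $\mathbf E_\theta[v_j(\theta)]\le w_i+\varepsilon$.*

*Proof.* For each $\theta$, fix an optimal deterministic controller. We may assume that it never touches the copy and runs for all $T$ rounds. Let $t_1$ be its first advertising round, if there is one.

*Step 1: two experiments.* A *muted run* is one in which all proposals are discarded, so they fail and nobody receives them. For a node $v$ on side $A$, let $\tau_v$ be its record in the muted run, up to and including the advertisement it computes at $t_1$. If there is no $t_1$, take the whole record.

A node on side $Z$ hears nothing before $t_1$. For such a node, let $\tau_v$ be its record over $T$ rounds in which it hears nothing.

In the *real experiment*, the nodes have their actual neighbor sets. In the *dummy experiment*, each has an independent uniform set of $d$ opposite hubs instead. We claim that the two laws of $(\theta,\varphi_j,G_j,\tau)$ are within total variation distance $\varepsilon$.

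Condition on $\theta,\varphi_j,G_j$. Let $Y_v$ be the set of labels of $v$'s neighbors inside the copy. Let $p_v(\tau_v\mid Y)$ be the probability that $v$ behaves as in $\tau_v$ when it is fed the incoming bits of $\tau_v$ and its neighbors are $Y$ plus $d-|Y|$ random decoys. The probabilities of $\tau$ in the real and dummy experiments are

$$\chi(\tau)\prod_vp_v(\tau_v\mid Y_v)\qquad\text{and}\qquad\chi(\tau)\prod_vp_v(\tau_v\mid\emptyset),$$

where $\chi(\tau)$ indicates that the controller behaves as in $\tau$. Put $R_v=p_v(\tau_v\mid Y_v)/p_v(\tau_v\mid\emptyset)$. With expectations taken in the dummy experiment, the distance is

$$\mathbf E\Big(1-\prod_vR_v\Big)_+\le\mathbf E\sum_v(1-R_v)_+.\tag{1}$$

Now fix only $G_j$ and one of its nodes $v$, of degree $s$. We show that $\mathbf E(1-R_v)_+\le12s\sqrt{Q/d}$.

Suppose $v$ is on side $A$. Let $U$ be the union of $H_Z$ and pool $j$, and fix all of $\theta$ except how $U$ is split. Then $(H_Z,Y_v)$ is distributed as $(H,Y)$ in Lemma II.2. Let Alice run $v$. Let Bob, who knows $H_Z$, run the controller and the other side-$A$ nodes on dummy inputs. He needs no knowledge of $\varphi_j$. Their transcript is $\tau_v$, and the likelihood ratio between the two cases of the lemma is $R_v$. So $\mathbf E(1-R_v)_+$ is exactly the distance that the lemma bounds.

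If $v$ is on side $Z$, fix its label. Apply the lemma with $U=A_{i+1}$, $H=H_A$ and a silent Bob.

The degrees in $G_j$ sum to at most $n_i^2$. So (1) is at most $12n_i^2\sqrt{Q/d}=\varepsilon$, as claimed.

In the dummy experiment, every recorded proposal goes to a hub. Whenever the real records have this property, the muted run agrees with the true run before $t_1$. If $i=0$, there is no advertising round and the payment is then 0. This proves the lemma for $i=0$.

*Step 2: removing the first advertising round.* For $i\ge1$ we build an assisted protocol for $\mathcal D_i$. Use public coins to sample $\theta$, $\varphi_j$ and dummy records for *all* labels in $A_i\cup\Lambda_i$. This requires no knowledge of the input graph, which plays the role of $G_j$.

Each node $v$ computes $Y_v$ and samples its decoys conditioned on behaving as in $\tau_v$. If that event has probability zero, it stays idle. If the records contain no advertising round, all nodes stay idle.

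Otherwise, each node now knows its state at the start of round $t_1$. It reads its copy neighbors' advertisements from their public records. It can also compute the hubs' advertisements and the announcement, since $\theta$ and the records determine the controller's state. The nodes continue from this point, and the coordinator continues as the controller. The resulting protocol uses fewer than $i$ advertising rounds.

In the real experiment, given $(\theta,\varphi_j,G_j,\tau)$, the decoy sets are independent and have exactly the conditional laws just used. By Step 1, we can couple the box with the new protocol so that records and decoys agree with probability at least $1-\varepsilon$. When they agree, the payment equals the score. The expected score is at most $w_i$. ∎

**Lemma III.9.** *For every $i\ge0$, $w_{i+1}\le2w_i+3\varepsilon$.*

*Proof.* Given $\theta$, the $N$ boxes have independent states. Give their controller, as advice, the hint and the records of all $4d$ hubs in the true execution. This takes at most $5dQ$ bits. The controller can now reproduce that execution by running the coordinator and replaying the hubs.

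Each hub touches at most $2T\le Q$ copies, so at most $4dQ$ copies are touched. Every other copy pays its score. By Lemmas II.3 and III.8, the expected score is at most

$$\frac{4dQ+5dQ+2N(w_i+\varepsilon)}{N}=2w_i+3\varepsilon.\qquad∎$$

*Proof (of Theorem III.6).* Lemma III.9 gives $w_{r+1}\le3\varepsilon\,2^{r+1}=3/16$.

We have $n_0=2$ and $n_{i+1}\le Rn_i^5$ for some $R=O(Q^2/\varepsilon^3)=O(8^rQ^2)$. Hence

$$n_{r+1}\le2\,(16R)^{(5^{r+1}-1)/4}.$$

If the claimed inequality fails and $\gamma$ is small enough, then $n_{r+1}\le n/2$.

Draw a graph from $\mathcal D_{r+1}$, with sides $A$ and $Z$. Extend $A$ by new nodes to a *core* $C$ of size $n-|Z|\ge3n/4$. On $C$, place a fixed constant-degree expander in which every set of at most $2|C|/3$ nodes expands by a constant factor. All labels fit in $[n^2]$.

This graph has constant expansion. Let $|S|\le n/2$. If $|S\cap Z|\ge2|S|/3$, the perfect matching gives $|\partial S|\ge|S|/3$. Otherwise $|S|/3\le|S\cap C|\le2|C|/3$, and the core gives $|\partial S|=\Omega(|S|)$.

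Start the token at a fixed core node. The algorithm yields an assisted protocol for $\mathcal D_{r+1}$. The coordinator simulates $C\setminus A$ and relays all traffic on core edges, which costs $O(B)$ bits per line per round. Its hint marks the first $r$ advertising rounds of the execution. The simulation is faithful until a further advertising round occurs.

Each level of the construction increases the ratio of hubs to special edges by at most $4d/N\le\varepsilon/Q$. A hub takes part in at most $Q$ connections. So hubs deliver the token to at most an $(r+1)\varepsilon\le1/32$ fraction of the special edges' $Z$-endpoints. The only other edge at such an endpoint is its special edge.

A successful execution therefore has score at least $31/32$. The expected score is then at least $31/64>3/16$, a contradiction. ∎

### F. Spreading a Token Without Advertisements

For constant expansion and polylogarithmic $B$, the case $r=0$ of Theorem III.6 is tight up to logarithmic factors. The matching upper bound is proved in Appendix B.

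**Theorem III.10.** *Without advertisements, one token can be spread w.h.p. in $O(\sqrt n\log n/\alpha)$ rounds.*

If connections carry unlimited data, $O((\log n/\alpha)^2)$ rounds suffice. Grow the informed set one matching at a time. After $t$ steps, replay the $t$ matchings backward to give the source the neighbor lists of all informed nodes. Then replay them forward to distribute a maximum matching between informed and uninformed nodes, and use it as the next step. By Lemma II.1, $O(\log n/\alpha)$ steps inform everyone.

## IV. Asynchronous Gossip

### A. The Asynchronous Mobile Telephone Model

We use the following guarantees of the aMTM [16, 17]. Within $\delta_{update}$ of an update, each neighbor receives that advertisement or a later one. A node makes one connection attempt at a time, and each takes at most $\delta_c$, including the transfer of $O(1)$ tokens and $B$ control bits. A call is rejected only if the callee is serving another incoming connection. Neither delay is known to the nodes, and local computation is instantaneous.

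We add two assumptions to the interface of [17]. Nodes know their neighbors, and a node may attempt a connection without waiting for advertisements to be sent or received. Without the second assumption, each attempt could itself cost $\delta_{update}$. Both assumptions only strengthen the lower bound.

### B. The Asynchronous Backbone Algorithm

Backbone gossip is a fixed sequence of advertising steps, notification steps and pulses. We merge the notifications of all calls of Assign that share advertising rounds. We then put an empty advertising step before and after each notification step. Every node performs the steps in order, in the manner of a synchronizer [4].

**Advertising step.** A node posts the step number and its messages for this and the previous advertising step. It waits for this step's message from every neighbor. Neighbors are never more than one advertising step apart, so no message is lost.

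**Notification step.** A client calls its new servers one by one, repeating each call until it is accepted.

**Pulse.** A server calls each client to deliver its message, which we call an *invitation*. Early invitations are stored. Once a client has reached the pulse and holds the invitation, it calls back with its own message, the *reply*.

A node works on one invitation and one reply at a time, repeating rejected calls. It alternates between the two kinds when both are pending. It finishes the pulse when it has sent and received all the pulse's messages.

Invitations prevent the many clients of a slow server from running ahead and occupying it with calls for later pulses.

### C. Analysis

**Theorem IV.1.** *In the model of Section IV-A, suppose nodes know $n$ and a lower bound $\alpha$ on the expansion. For every integer $1\le\rho\le\log n$, gossip is solved w.h.p., against an adaptive scheduler, in time*

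$$O(\rho^2)\,\delta_{update}+\tilde O(n^{6/\rho}k/\alpha)\,\delta_c.$$

The main issue is that the scheduler can arrange for calls to collide.

**Lemma IV.2.** *Consider a pulse of scale $K$. If all nodes have finished all earlier steps by time $t_0$, they finish the pulse by time $t_0+\tilde O(\lambda^2K)\,\delta_c$.*

*Proof.* Consider a node $v$ between $t_0$ and the time it finishes the pulse. It accepts at most $\hat K$ replies. It has at most $M$ servers in the whole algorithm. Each can send it one invitation for this pulse and at most one for a later pulse, since the server must then wait for a reply. It receives no notifications, because its neighbors cannot pass a later advertising step without it. So $v$ accepts at most $D=\hat K+2M$ calls.

Divide time after $t_0$ into windows of length $3\delta_c$. A connection meets at most two windows, so $v$ rejects calls in at most $2D$ windows before finishing. Every pending call of this pulse is addressed to an unfinished node. A node with calls of one kind pending throughout a window makes a complete attempt of that kind in it. Hence each reply is delivered within $M(2D+2)$ windows of becoming enabled.

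Group the windows into periods of $9MD$. Let $X_j$ be the set of nodes with undelivered invitations for this pulse at the end of period $j$. If $v\notin X_{j-1}$, all replies to $v$ arrive by the end of period $j$. In period $j+1$, while unfinished, such a node serves only invitations. It therefore rejects calls of this pulse in at most $4M$ windows.

Let $u\in X_{j+1}$. During period $j+1$, it delivers invitations in at most $\hat K$ windows. It is rejected by clients outside $X_{j-1}$ in at most $4M\hat K$ windows. So in at least $4MD$ windows it is rejected by a client in $X_{j-1}$.

Each such client has at most $M$ servers and rejects calls in at most $2D$ windows. Thus

$$4MD\,|X_{j+1}|\le2MD\,|X_{j-1}|.$$

All invitations are therefore delivered within $O(\log n)$ periods, and all replies within one more. Finally, $MD=\tilde O(\lambda^2K)$. ∎

*Proof (of Theorem IV.1).* For fixed coins, every step has the same outcome as in the synchronous algorithm, whatever the scheduler does. Correctness and the load bounds therefore hold w.h.p.

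Measure each step from the moment all nodes have finished the previous one. An advertising step takes at most $\delta_{update}+O(\delta_c)$, and there are $O(\rho^2)$ of them. Lemma IV.2 bounds each pulse by its synchronous cost, up to logarithmic factors.

A notification step is followed by two advertising steps. So a server that is still awaiting a notification receives no calls from later steps. It accepts $\tilde O(\lambda K^*)$ notifications, and each client has at most $M$ to deliver. The step thus takes $\tilde O(\lambda^2K^*)\,\delta_c$. Summing as in Theorem III.1 completes the proof. ∎

Taking $\rho=\lceil\log n/\log\log n\rceil$ gives the bound stated in the introduction. We finish by showing that the coefficient of $\delta_{update}$ must grow with $n$.

**Theorem IV.3.** *Let $B\ge\log n$, and let $r\ge0$ and $T\ge1$ be integers. Suppose that, for all values of the delays and all schedulers, an aMTM algorithm spreads one token on the graphs of Theorem III.6 within time $r\,\delta_{update}+T\delta_c$, with probability at least $1/2$. Then*

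$$TB=\Omega\big(6^{-r}n^{2/5^{r+2}}\big).$$

*In particular, $TB=\mathrm{polylog}\,n$ requires $r=\Omega(\log\log n)$.*

*Proof.* Set $\delta_{update}=T\delta_c$. The scheduler runs the nodes in lockstep, allowing one connection attempt per slot of length $\delta_c$. It delivers the current advertisements only at the start of slots $1,T+1,2T+1,\dots$. Within each slot, the first proposal to reach a node is accepted, and the others arrive while that connection is open.

This is a legal schedule. It yields an MTM algorithm with $(r+1)T$ rounds, of which $r+1$ are advertising rounds. Apply Theorem III.6 and use $r+1\le2^r$. ∎

## Appendix

### A. Omitted Proofs from Section II

#### 1) Proof of Lemma II.2

We adapt the method of [5]. The Hellinger distance, defined by $h^2(P,P')=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}$, is a metric. We use two standard facts, both found in [5].

- Total variation distance is at most $\sqrt2\,h$.
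- If a fair bit selects $P$ or $P'$, its mutual information with a sample from the selected law is at least $h^2(P,P')$.

Choose $d$ disjoint ordered triples uniformly from $U$, a uniform $y\in\{0,1,2\}^d$, and a uniform $s$-set $J\subseteq[d]$. Let $H$ contain the two elements of each triple $i$ that are not in position $y_i$. Let $Y$ contain the element in position $y_i$ for each $i\in J$.

Alice receives the element in position $x_i$ of each triple. Call coordinate $i$ *ordinary* if $x_i$ is uniform subject to $x_i\ne y_i$, and *planted* if $x_i=y_i$. By symmetry, the two cases of the lemma arise from planting no coordinates and from planting those in $J$. We fix the triples and compare the laws of $(J,y,\Pi)$.

First suppose there are $d'$ ordinary coordinates, and we plant a uniformly random one. For each $i$, let $R_i$ reveal either $x_i$ or $y_i$ according to a fair coin, along with the coin. When all coordinates are ordinary, the pairs $(x_i,y_i)$ are independent given $R$. Hence

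$$\sum_iI(x_i,y_i;\Pi\mid R)\le I(x,y;\Pi\mid R)\le Q.\tag{2}$$

Fix $i$ and the value of $R_{-i}$. Let $\iota$ be $I(x_i,y_i;\Pi\mid R_i)$ under this conditioning. Let $P_{ab}$ be the law of $\Pi$ when $(x_i,y_i)=(a,b)$. Now $x_{-i}$ and $y_{-i}$ are independent, so $P_{ab}(\pi)$ factors as $f_a(\pi)g_b(\pi)$. It follows that

$$h(P_{ab},P_{a'b'})=h(P_{ab'},P_{a'b}).\tag{3}$$

The six cells with $a\ne b$ form a cycle, in which adjacent cells share a row or a column. Each of the six equally likely values of $R_i$ selects one edge of this cycle. The squared Hellinger lengths of the edges thus sum to at most $6\iota$, and the lengths sum to at most $6\sqrt\iota$. Any two of these cells are therefore within distance $3\sqrt\iota$.

For distinct $a,b,e$, equation (3) gives

$$h(P_{bb},P_{ab})\le h(P_{bb},P_{ae})+h(P_{ae},P_{ab})=h(P_{be},P_{ab})+h(P_{ae},P_{ab})\le6\sqrt\iota.$$

By the same factorization, the law of $y_{-i}$ given $R_{-i}$, $y_i$ and $\Pi$ does not depend on $x_i$. So including $y_{-i}$ does not increase the distance. Now average, using (2) and concavity. Planting changes the law of $(i,y,\Pi)$ by at most $6\sqrt{2Q/d'}$ in total variation.

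Finally, plant the coordinates of $J$ one at a time, conditioning on those already planted and their values. Each step has $d'\ge d/2$, so it costs at most $12\sqrt{Q/d}$. ∎

#### 2) Proof of Lemma II.3

The argument is in the style of [18, 10]. Consider first a deterministic controller with no advice. Given the history, the states remain independent, and each is conditioned only on its own box's history.

Let $V_j$ be the best expected payment still obtainable from box $j$, given that history. A command to box $j$ does not increase $V_j$ in expectation, and it leaves the other values unchanged. So $\prod_j(1+V_j)$ is a supermartingale.

Let $F$ be the total payment. Since $2^f\le1+f$ on $[0,1]$, conditional independence at the end of the interaction gives

$$\mathbf E\,2^F\le\mathbf E\prod_j(1+V_j)\le\prod_j(1+v_j).$$

Each fixed advice string $w$ defines a controller without advice, with total payment $F_w$. The advised controller satisfies $2^F\le\sum_w2^{F_w}$. By Jensen's inequality,

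$$\mathbf EF\le\log\mathbf E\,2^F\le\ell+\sum_j\log(1+v_j)\le\ell+2\sum_jv_j.\qquad∎$$

### B. Omitted Proof from Section III

#### Proof of Theorem III.10

Let $q=\lceil\sqrt n\rceil$. Each node $v$ fixes $\min(q,\deg v)$ neighbors as its *favorites*. A phase has three blocks of $q$ rounds.

1. In every round, each informed node calls a uniformly random neighbor.
2. Each node informed by the start of the block calls its favorites in turn.
3. Each uninformed node calls its favorites in turn, stopping once it is informed.

In the first two blocks, every node that is called becomes informed. In block 1, an informed node calls any given neighbor with probability at least $1-e^{-1/q}\ge1/(2q)$.

Suppose the informed set $S$ has size $s<n$. By Lemma II.1, there is a matching $\{u_iv_i\}$ from $S$ to $V\setminus S$ of size $m\ge(\alpha/2)\min(s,n-s)$. Let $g$ be the number of nodes informed in the next two phases. We claim that

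$$\mathbf E\min(g,s)=\Omega(m).\tag{4}$$

**Case 1: $s\le q/2$.** If some $u_i$ has degree greater than $q$, block 2 gives $g\ge q-s\ge s\ge m$. Otherwise block 2 informs every $v_i$.

**Case 2: at least half the $v_i$ have degree at most $q$.** Each such $v_i$ either becomes informed or calls $u_i$ in block 3. In the latter event, $u_i$ informs some new node. Each new node is counted at most twice, so $g\ge m/4$.

**Case 3: otherwise.** Let $J$ be the set of the $v_i$ with degree greater than $q$. Then $m/2\le|J|\le s$, and $q<2s$. By ignoring some calls, we may say that each member of $J$ is *hit* by its partner in block 1 independently with probability exactly $1/(2q)$.

Call a node *covered* if it is a favorite of a hit node. Block 2 informs all covered nodes. If $w$ is a favorite of $\mu(w)$ members of $J$, it is covered with probability at least $\min(\mu(w)/q,1)/3$. Call $w$ *safe* if $w\in S$ or $\mu(w)\ge q$.

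Suppose at least half of $J$ have at least $q/2$ safe favorites. For each such node, the number $X\le q$ of its informed favorites after one phase has mean at least $q/6$. Given $X$, the next block 1 informs it with probability at least $X/(2q)$. So at least $|J|/24$ members of $J$ are informed in expectation, which gives (4).

Otherwise, the sum of $\mu(w)$ over unsafe nodes is at least $q|J|/4$. The number $Y\le g$ of covered unsafe nodes then has mean at least $|J|/12$. Since $Y$ is at most $q$ times the number of hits,

$$\mathbf EY^2\le q|J|/2+|J|^2/4\le2s|J|.$$

Therefore

$$48\,\mathbf E\min(Y,s)\ge\mathbf E\min(Y,48s)\ge\mathbf EY-\frac{\mathbf EY^2}{48s}\ge\frac{|J|}{24},$$

which again gives (4).

To finish, let $\Phi=(n-s)/s$. Two phases multiply $\Phi$ by

$$\frac{1-g/(n-s)}{1+g/s}\le1-\frac{\min(g,s)}{2\min(s,n-s)}.$$

By (4), this factor has expectation $1-\Omega(\alpha)$. Initially $\Phi<n$, and $\Phi\ge1/n$ until all nodes are informed. By Markov's inequality, $O(\log n/\alpha)$ phases suffice w.h.p. ∎
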